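# Shape dependence of hypostatic jamming in a mean-field model of rigid particles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nearly spherical particles jam with an excess contact number $\delta z\propto\Delta^{1/2}$, where $\Delta$ is the asphericity. We ask which property of the shape fixes the prefactor, and answer rigorously in a mean-field model. It is a Lorentz-gas version of the perceptron in which $N$ rigid particles translate and rotate in dimension $d$. The shape is any finite sum of spherical harmonics, and all jammed states have equal weight. For $N\to\infty$ and then $\Delta\to0$, the prefactor is set by the mean height of the local maxima of a Gaussian field on the orientations. The same height controls the density gain $\eta=\partial\ln\varphi_J/\partial\ln\Delta$ of a state. As a result, $\delta z/2d\simeq\sqrt{8\eta/\pi}$ for every such shape, and also for breathing particles. In the plane, one explicit length collapses the contact statistics exactly, at every $N$ and $\Delta$, and this length is not a function of the sphericity. Rigid and breathing particles differ in their lowest vibrational band. At any prescribed contact number strictly between the Maxwell counts with and without internal motion, rigid particles are gapless, whereas breathing particles with small $\Delta$ are gapped. Finally, hypostaticity ends at a finite asphericity, where the contact number jumps to the full Maxwell count.

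**Significance.** The replica theory of non-spherical jamming replaces rotations by fluctuating radii, so it cannot tell one shape from another. We solve a mean-field model that keeps the shape. In this model the square-root law follows from counting states, and eliminating the shape leaves a relation between two measurable quantities.

---

Ellipsoids jam with fewer contacts than Maxwell's count requires, because the contact forces stabilize the motions that the contacts leave free [1, 2]. Near the sphere, the contact number exceeds $2d$ by $\delta z\propto\Delta^{1/2}$ [2, 3]. Brito, Ikeda, Urbani, Wyart and Zamponi [4] explained this exponent. They mapped ellipsoids to breathing particles (BP) [5], assumed marginal stability [6], and recovered the same scaling from the replica solution of a perceptron [7] with breathing obstacles. That solution is detailed in Ref. [8], and the scaling argument was extended to general shapes in Ref. [9].

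These arguments leave open what $\Delta$ should mean when two different shapes are compared. Refs. [4, 9] use the sphericity, which approximately collapses the simulations of Ref. [10]. More is known about the density. Extending Ref. [2], Kallus [11] gave a heuristic first-order formula for any shape, in which each particle optimizes its orientation independently. There is also an approximate Edwards theory for axisymmetric particles [12]. We know of no solvable model that gives the prefactor of $\delta z$ as a functional of the shape.

In this work, we construct such a model and study the uniform measure on its jammed states, in the spirit of Edwards [13]. Related counts without rotations appear in Refs. [14, 15]. We first obtain an exact formula for the number of states. From it we derive the square-root law, its prefactor and its relation to the density gain, without assuming marginal stability. We then show where the mapping to BP fails, and how hypostaticity ends. All theorems concern this model and this measure. We prove nothing about finite-dimensional packings or particular compression protocols.

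**Rigid particles model –** A contact with normal $\hat r$ feels a convex particle through its support function, which we write as $R_0+x\cdot\hat r+\Delta\,u(\hat r)$. Here $x\in\mathbb R^d$ is the center and $d\ge2$. We give functions the norm $|u|^2=d\int u^2\,d\hat r$, with $d\hat r$ the uniform probability measure, so that $x\cdot\hat r$ has norm $|x|$.

A *shape* is a finite sum $f$ of spherical harmonics of degrees at least two, with $|f|=1$. Degree two describes ellipsoids to first order in $\Delta$. The rotations of $f$ form a compact manifold $O_f$ of dimension $m\ge1$. For $N$ rigid particles, $u=(u_1,\dots,u_N)$ ranges over $\mathcal O=O_f^N$. For BP, each $u_i$ is a constant function, $\mathcal O$ is the sphere $\sum_i|u_i|^2=N$, and $m=1$. In both cases let $M=\dim\mathcal O$ and $n=dN+M$.

The system is represented by one tracer $X=(x,\Delta u)/\sqrt N$. It moves on an $n$-dimensional manifold $\mathcal X$ in a finite-dimensional Euclidean space. The obstacles $(y_\mu,t_\mu)$ form a Poisson process on that space times $\mathbb R$, with intensity $e^t\,dy\,dt$, where $dy$ is Lebesgue measure normalized by $\int e^{-|y|^2/2}dy=1$. The gaps are

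$$h_\mu=\tfrac12|X-y_\mu|^2+t_\mu-s .\tag{1}$$

The obstacles inflate with $s$, and the density $\varphi=e^s$ is the mean number of them covering a point.

Seen from a fixed $X$, the vectors $\xi_\mu=X-y_\mu$ are independent standard Gaussians, independent of the gaps. The mean-field step therefore replaces evaluation at a contact normal by a Gaussian linear form. For $\Delta=0$, this is the perceptron in the limit of infinitely many obstacles. It is a polydisperse random Lorentz gas [16], whose obstacles are those of the Gaussian–Delaunay tessellation [17].

A *jammed state* is a local maximum on $\mathcal X$ of

$$\ln\varphi_J(X)=\min_\mu\big(\tfrac12|X-y_\mu|^2+t_\mu\big).$$

Its contacts are the $k$ obstacles that attain the minimum. We set

$$z=2k/N,\qquad \delta z=z-2d,\qquad j=k-dN-1,\qquad q=M-j .$$

Thus $j$ counts excess contacts and $q$ counts zero modes. A state is isostatic if $q=0$ and hypostatic if $q>0$. Its density gain $\eta=\partial\ln\varphi_J/\partial\ln\Delta$ is measured by following that state with the obstacles fixed.

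Let $\mathcal N_j[\mathcal E]$ be the mean number of states per unit translational volume that have $j$ excess contacts and a property $\mathcal E$. We omit $\mathcal E$ when there is no condition, and define

$$\mathbb P(\mathcal E)=\sum_j\mathcal N_j[\mathcal E]\Big/\sum_j\mathcal N_j .$$

By the ergodic theorem, this is almost surely the fraction of states with property $\mathcal E$ in a single infinite sample. Our results are thus quenched.

Below, $c$ and $C$ are positive constants that may change from line to line. They may depend on $d$, $f$ and fixed tolerances $\epsilon,\theta$. They do not depend on $N$, nor on $\Delta$ unless stated.

**Counting jammed states –** A jammed state carries forces $\lambda_\mu\ge0$ with $\sum_\mu\lambda_\mu=1$, such that $g=\sum_\mu\lambda_\mu\xi_\mu/|\lambda|$ is normal to $\mathcal X$. Otherwise some motion would open all contacts. Define

$$b=\frac1{\sqrt N\,|\lambda|},\qquad a=\frac{g\cdot u}N .$$

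Let $K$ be minus the Hessian at $u$ of the function $u'\mapsto g\cdot u'$ on $\mathcal O$. For rigid particles it has one $m\times m$ block $K_i$ per particle. For BP it equals $aI$. Determinants, traces and functions of $K$ refer to the $M$ internal directions. As quadratic forms, $K$ and its positive part $K_+$ vanish on translations. Let $\Pi$ project on the internal directions, and $\Pi_i$ on the rotations of particle $i$.

We have $\sum_\mu\lambda_\mu h_\mu(X')=\frac12|X'-X|^2+|\lambda|\,g\cdot(X'-X)$. The Hessian of this function on $\mathcal X$ is $-H/(b\Delta)$, where

$$H=K-b\Delta\,I_n .\tag{2}$$

Let $F$ be the space of tangent vectors orthogonal to $\xi_\mu$ for all contacts. A subscript $F$ denotes the restriction of a quadratic form to $F$. We write $\det_+$ for the determinant of a positive definite form, and set it to zero for other forms.

**Proposition 1.** *Almost surely every state has $0\le j\le M$, $\dim F=q$ and $\eta=\Delta a/b$. For properties $\mathcal E$ of $(b,g,F)$,*

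$$\mathcal N_j[\mathcal E]=\alpha_j\,\Delta^j\binom nq\,E\big[\,b\,{\det}_+H_F\,;\,\mathcal E\,\big].\tag{3}$$

*Here $E$ refers to a law $P$ under which $b$, $g$ and $F$ are independent, $g$ is a standard Gaussian vector normal to $\mathcal X$, $F$ is a uniform $q$-dimensional subspace, and $\hat\lambda=\lambda/|\lambda|$ is uniform on the positive part $S_+^{k-1}$ of the unit sphere. The ratios $\alpha_{j+1}/\alpha_j$ depend only on $d,N,j$ and lie in $[c,C]$.*

*Proof.* Given $k$ obstacles, let the rows of $B$ be the tangential parts of the $\xi_\mu$. Consider the equations $h_\mu=0$, $B^T\lambda=0$ and $\sum\lambda_\mu=1$ for the unknowns $(X,s,\lambda)$. Put $\ell=1/|\lambda|=\sum\hat\lambda_\mu=b\sqrt N$.

In an orthonormal basis of $\mathbb R^k$ ending with $\hat\lambda$, the last row of $B$ vanishes. Call the other rows $\tilde B$. Expanding along that row and along the column of $\hat\lambda$ gives the absolute Jacobian

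$$\ell^2\left|\det\begin{pmatrix}-H/(b\Delta)&\tilde B^T\\ \tilde B&0\end{pmatrix}\right|=\ell^2\det(\tilde B\tilde B^T)\,(b\Delta)^{-q}\,|\det H_F| .$$

The equations can be solved for the $t_\mu$ and the tangential part of one $y_\mu$. Their solutions therefore form a manifold with the dimension of the space of $k$ obstacles. By Sard's theorem, almost surely every solution has nonzero Jacobian and nonzero forces.

It follows that $\dim F=q$, that $\lambda$ is unique, and that the solution moves smoothly with $\Delta$. By the second-order test it is a jammed state exactly when $H_F>0$, as in Ref. [2]. In that case $F$ contains no pure translation, so $j\ge0$. Differentiating $\sum\lambda_\mu h_\mu=0$ in $\Delta$ gives $\eta=\Delta a/b$.

Now apply the Mecke formula [18] and the area formula. The factors are as follows.

- The contacts, their ordering and the absence of overlapping obstacles give $\frac1{k!}\int e^{ks-e^s}ds=1/k$. They leave the $\xi_\mu$ standard Gaussian.
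- The density of $B^T\lambda$ at zero is $(2\pi)^{-n/2}\ell^n$.
- The measure on the simplex of forces is $\ell^{-k}d\hat\lambda$.
- The kernel $F$ of $\tilde B$ is uniform and independent of $\det\tilde B\tilde B^T$, whose mean is $n!/q!$.
- By homogeneity, the internal coordinates give $\mathrm{vol}(\mathcal O)(\Delta/\sqrt N)^M$.

Their product with the Jacobian is Eq. (3), with $\alpha_j$ proportional to $(k-1)!\,|S_+^{k-1}|\,N^{-j/2}/k$. Since $|S_+^k|/|S_+^{k-1}|$ is of order $k^{-1/2}$, the ratio $\alpha_{j+1}/\alpha_j$ is of order $\sqrt{k/N}$. ∎

We need three facts about $b$ under $P$:

$$b\le\sqrt{k/N},\qquad P\Big(\big|b\sqrt{N/k}-\sqrt{2/\pi}\big|>\epsilon\Big)\le Ce^{-cN},\qquad P(b\le t)\le(et)^k .\tag{4}$$

The first is Cauchy–Schwarz. For the second, write $\hat\lambda$ as a normalized vector of absolute Gaussians. For the third, compare the volume of the simplex $\sum\lambda_\mu\le t\sqrt N$ with that of the cube $[0,k^{-1/2}]^k$.

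**Stability of the zero modes –** Eq. (3) reduces the problem to a quadratic form on a random subspace. We use two known results.

- Gordon's theorem [19]. Let $S$ be a closed subset of the unit sphere with width $\mathsf w=E\max_{v\in S}\gamma\cdot v<\sqrt{r-1}$, where $\gamma$ is standard Gaussian. A uniform subspace of codimension $r$ meets $S$ with probability at most $3.5\,e^{-(\sqrt{r-1}-\mathsf w)^2/18}$.
- Concentration on $SO(n)$ [20]. A function that is $L$-Lipschitz in the Hilbert–Schmidt norm deviates from its mean by $t$ with probability at most $2e^{-cnt^2/L^2}$.

**Lemma 2.** *Let $F\subset\mathbb R^n$ be uniform, of dimension $q$ and codimension $r$, and let $H$ be symmetric.*

*(a) $\binom nqE\det H_F=e_q(H)$, the $q$-th elementary symmetric function of the eigenvalues.*

*(b) If $H+w>0$ and $\operatorname{tr}w(H+w)^{-1}\le r-\theta n$ for some $w>0$, then $P(H_F>0)\to1$ as $n\to\infty$, uniformly in $H$.*

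*(c) Let $H$ have finitely many fixed eigenvalues $\kappa_i$, the least being $-\beta<0$, with multiplicities $(\pi_i+o(1))N$ and $\pi_i>0$. Suppose that $r/N\to\rho<\sum\pi_i$ and*

$$\sum_i\frac{\pi_iw}{w+\kappa_i}>\rho\quad\text{for all }w>\beta .$$

*Then $P(H_F\ge0)\le2e^{-c'N^2}$ for large $N$, with $c'>0$ depending on these data.*

*(d) Let $T$ be a subspace with $\dim T\le r-\theta n$, and let $t\le1$. The probability that a unit vector of $F$ lies within distance $t$ of $T$ is at most $C^nt^{\theta n}$.*

*Proof.* (a) Diagonalize $H$ and use the Cauchy–Binet formula. The squared maximal minors of an orthonormal basis of $F$ sum to one and have equal means.

(b) A unit vector with $v^THv\le0$ satisfies $v^T(I+H/w)v\le1$. Hence $(\gamma\cdot v)^2\le\gamma^T(I+H/w)^{-1}\gamma$. The set of such vectors has $\mathsf w^2\le r-\theta n$, and Gordon's theorem applies.

(c) Let $F$ be the column space of an $n\times q$ Gaussian matrix $Y$. By the Marchenko–Pastur theorem, which allows $\kappa_i$ of either sign [21], $Y^THY/q$ has a limiting spectral law $\mu$. For $\operatorname{Im}\zeta>0$, its transform $G(\zeta)=\int(t-\zeta)^{-1}d\mu(t)$ obeys

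$$\sum_i\frac{\pi_i}{1+\kappa_iG}=\rho-\Big(\sum_i\pi_i-\rho\Big)\zeta G .$$

Suppose that $\mu$ is supported in $[0,\infty)$. Then $G$ increases from zero along the negative axis, and the equation extends there. The left side diverges as $G\uparrow1/\beta$, so $G$ stays below $1/\beta$, even in the limit $\zeta\uparrow0$. In that limit $w=1/G$ violates the hypothesis.

Thus $\mu$ charges the negative axis. With probability tending to one we have $\|Y\|^2=O(N)$, so a positive fraction of the eigenvalues of $H_F$ lie below a negative constant. The Hilbert–Schmidt norm of the negative part of $H_F$ therefore has mean of order $\sqrt N$. It is a $2\|H\|$-Lipschitz function of the rotation that defines $F$, and concentration gives the claim.

(d) Take a $t$-net of the unit sphere of $T$ with at most $(3/t)^{\dim T}$ points. On the event considered, some net point is within $2t$ of $F$. The squared distance of a fixed unit vector from $F$ is $\mathrm{Beta}(r/2,q/2)$. It is at most $4t^2$ with probability at most $(4et^2n/r)^{r/2}\le C^nt^r$. A union bound concludes. ∎

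**Local stiffness –** The shape will enter through one number. For standard Gaussian $\gamma$, consider the field $u\mapsto\gamma\cdot u$ on $O_f$, and set

$$W=\frac{E\,[\text{sum of the heights of its local maxima}]}{E\,[\text{number of its local maxima}]} .\tag{5}$$

For BP we set $W=1$.

For $\tau\ge0$, let $Z(\tau)=E\det(K_++\tau)$, and let $Q_\tau$ be the law $P$ reweighted by $\det(K_++\tau)/Z(\tau)$. Rigid particles remain independent under $Q_\tau$. Let $\nu$ be the mean eigenvalue counting measure of one block $K_i$ under $Q_0$. For BP, let $\nu$ be the unit mass at $1$. The next lemma shows that $W$ is both the depth of an orientational well and its mean compliance.

**Lemma 3.** *(a) $Z(\tau)\le2e^{C\tau N}Z(0)$.*

*(b) $\int\kappa^{-1}d\nu=W$. Under $Q_0$ we have $K>0$, and in probability $N^{-1}\operatorname{tr}K^{-1}\to W$ and $N^{-1}\operatorname{tr}K\to\int\kappa\,d\nu$.*

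*(c) Fix $\epsilon>0$ and a bounded continuous $\phi$. Uniformly in small $\tau$, the bounds $|a-W|\le\epsilon$ and $|N^{-1}\operatorname{tr}\phi(K)-\int\phi\,d\nu|\le\epsilon$ fail with $Q_\tau$-probability at most $Ce^{-cN}$.*

*Proof.* Consider rigid particles first. Since $O_f$ lies on the unit sphere,

$$K_i=K_i'+a_iI,\qquad a_i=g_i\cdot u_i,\tag{6}$$

where $a_i$ is standard Gaussian and independent of $K_i'$. In particular $E\det_+K_i>0$. So $Z(\tau)$ is the $N$-th power of a polynomial with nonnegative coefficients and positive constant term, which gives (a).

By the Kac–Rice formula [22], $W=E[a_i\det_+K_i]/E\det_+K_i$, which is the mean of $a_i$ under $Q_0$. Gaussian integration by parts in $a_i$ gives

$$E[a_i\,{\det}_+K_i]=E[{\det}_+K_i\,\operatorname{tr}K_i^{-1}].\tag{7}$$

Together with the law of large numbers, this proves (b). As $\tau\to0$, the moment generating functions of $a_i$ and $\operatorname{tr}\phi(K_i)$ under $Q_\tau$ converge to those under $Q_0$. Chernoff's bound gives (c).

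For BP, Minkowski's inequality gives $Z(\tau)\le(\|a\|_M+\tau)^M$, where $\|a\|_M^M=2Z(0)$ and $\|a\|_M\ge c$. This is (a). Under $Q_\tau$, the density of $a$ is proportional to $(a_++\tau)^{N-1}e^{-Na^2/2}$. Laplace's method gives (b) and (c). ∎

**Contact number –** We write $U\simeq V$ if, for every $\epsilon>0$ and every sufficiently small fixed $\Delta$, the probability $\mathbb P(|U/V-1|>\epsilon)$ tends to zero as $N\to\infty$.

**Theorem 4.** *Let $b_0=\sqrt{2d/\pi}$. For every shape, and for BP,*

$$\delta z\simeq4\sqrt{d\,b_0\,W\Delta},\qquad \eta\simeq\frac{W\Delta}{b_0},\qquad\text{and hence}\qquad \frac{\delta z}{2d}\simeq\sqrt{\frac{8\eta}{\pi}} .\tag{8}$$

The mechanism is that each excess contact reduces the number of states by a factor of order $\sqrt\Delta$. Most states therefore have as few contacts as stability permits.

*Proof.* Fix $0<\epsilon<1/2$ and take $\Delta$ small. Put $\delta_*=2\sqrt{db_0W\Delta}$ and $\mathcal N_*=\alpha_0Z(0)$. We must show that $j\simeq\delta_*N$, $a\simeq W$ and $b\simeq b_0$.

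*Step 1: upper bounds.* Since $H\le K_+$, Lemma 2(a) bounds the average of $\binom nq\det_+H_F$ over $F$ by

$$e_{M-j}(K_+)\le\tau^{-j}\det(K_++\tau).$$

Take $\tau=\sqrt\Delta$ and use Lemma 3(a). For events determined by $(b,g)$, we get

$$\mathcal N_j[\mathcal E]\le C\mathcal N_*\,(C\sqrt\Delta)^j\,e^{C\sqrt\Delta N}\,Q_{\sqrt\Delta}(\mathcal E).\tag{9}$$

Eigenvalue interlacing also gives $\det_+H_F\le\det(K_++1)$. So for arbitrary events,

$$\mathcal N_j[\mathcal E]\le C^N\mathcal N_*\,Q_1(\mathcal E).\tag{10}$$

*Step 2: a lower bound.* For $j=\lceil(1+\epsilon)\delta_*N\rceil$ and large $N$, we claim that

$$\mathcal N_j\ge\mathcal N_*\,\Delta^{j/2}\,e^{-C\sqrt\Delta N}.\tag{11}$$

Work under $Q_0$. Set $\beta=(1+\epsilon)b\Delta$ and $w=\beta+\sqrt{d\beta/W}$. By Eq. (4) and Lemma 3(b), with probability tending to one, the trace over all $n$ directions satisfies

$$\frac1N\operatorname{tr}\frac{w}{K-\beta+w}\le\frac{dw}{w-\beta}+wW+o(1)=d+\sqrt{1+\epsilon}\;\delta_*+O(\Delta).$$

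The codimension of $F$ is $dN+j$. Lemma 2(b) therefore gives $K_F>(1+\epsilon)b\Delta$ with probability tending to one. Since $\ln(1-t)\ge-t/(1-t)$, on this event

$${\det}_+H_F\ge\det K_F\;\exp\!\big(-C\Delta\operatorname{tr}K_F^{-1}\big).\tag{12}$$

Let $F$ be the column space of a Gaussian matrix $Y$. Its $M$ internal rows form a matrix $\tilde Y=V(\tilde Y^T\tilde Y)^{1/2}$. Here $V$ is a uniform orthonormal frame, independent of $\tilde Y^T\tilde Y$. Then

$$\det K_F=\det(V^TKV)\,\frac{\det\tilde Y^T\tilde Y}{\det Y^TY}.$$

Each Gram determinant is a product of independent $\chi^2$ variables. Their ratio is therefore $e^{o(N)}\binom Mj/\binom nq$ in probability.

Let $V_\perp$ be a complementary frame, with $j$ columns. Fischer's inequality and the arithmetic–geometric mean inequality give

$$\det K\le\det(V^TKV)\,\big(j^{-1}\operatorname{tr}V_\perp^TKV_\perp\big)^j .$$

Given $K$, the last bracket has mean $\operatorname{tr}K/M$. By Markov's inequality it is at most $C$ with probability at least $0.9$.

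Next, $\operatorname{tr}K_F^{-1}\le\|Y\|^2\operatorname{tr}(\tilde Y^TK\tilde Y)^{-1}$ and $(V^TKV)^{-1}\le V^TK^{-1}V$. Given $K$, the mean of $\operatorname{tr}(\tilde Y^TK\tilde Y)^{-1}$ is thus at most

$$\frac{\operatorname{tr}K^{-1}}M\,E\operatorname{tr}(\tilde Y^T\tilde Y)^{-1}=\frac{\operatorname{tr}K^{-1}}M\,\frac q{j-1}.$$

Hence $\operatorname{tr}K_F^{-1}\le CN/\sqrt\Delta$ with probability at least $0.9$.

Finally, $\binom Mj\ge(c/\sqrt\Delta)^j$. Inserting these estimates in Eq. (12), we find that with $Q_0$-probability at least $1/2$,

$$\binom nq\,b\,{\det}_+H_F\ge\det K\;\Delta^{-j/2}e^{-C\sqrt\Delta N}.$$

The density of $Q_0$ is $\det_+K/Z(0)$, so Eq. (3) gives Eq. (11).

*Step 3: too many contacts.* By Eqs. (9) and (11),

$$\mathbb P\big(j\ge(1+2\epsilon)\delta_*N\big)\le\Delta^{\epsilon\delta_*N/2}\,e^{C\sqrt\Delta N}.$$

This tends to zero once $\ln(1/\Delta)$ is large enough. The same two equations show that an event is negligible if its $Q_{\sqrt\Delta}$-probability is at most $Ce^{-cN}$, with $c$ independent of $\Delta$. By Eq. (4) and Lemma 3(c), we get $a\simeq W$ and $b\simeq b_0$. Likewise, the spectral measure of $K$ per particle approaches $\nu$.

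*Step 4: too few contacts.* Choose finitely many disjoint bounded open intervals $I_i\subset(0,\infty)$, with right endpoints $\kappa_i$, and weights $0<\pi_i<\nu(I_i)$, such that

$$\sum_i\pi_i/\kappa_i\ge(1-\epsilon/2)W .$$

This is possible by Lemma 3(b). By Step 3, we may assume that $K$ has at least $\pi_iN$ eigenvalues in $I_i$, and that $b\Delta\ge\beta$, where now $\beta=(1-\epsilon/2)b_0\Delta$.

Let $U$ be spanned by the translations and by $\lfloor\pi_iN\rfloor$ eigenvectors from each interval. On $U$ we have $H\le H'$, where $H'$ has eigenvalues $-\beta$ and $\kappa_i$. Suppose that $j\le(1-\epsilon)\delta_*N$. Under $P$, the space $F\cap U$ then contains a uniform subspace of $U$ of codimension $dN+\lfloor(1-\epsilon)\delta_*N\rfloor$. Jamming requires $H'>0$ on that subspace.

For $w>\beta$,

$$\frac{dw}{w-\beta}+\sum_i\frac{\pi_iw}{w+\kappa_i}-d\;\ge\;\frac{d\beta}w+\sum_i\frac{\pi_iw}{w+\kappa_i}.$$

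For $w\le\Delta^{1/4}$, the arithmetic–geometric mean inequality bounds the right side below by $(1-\epsilon/2)(1-C\Delta^{1/4})\delta_*$. For larger $w$, it is at least $c\Delta^{1/4}$. Both bounds exceed $(1-\epsilon)\delta_*$. Lemma 2(c) bounds the probability of $H_F>0$ by $2e^{-c'N^2}$. By Eqs. (10) and (11), these states are negligible. ∎

**Comparing shapes –** In the plane, let primes denote derivatives in the angle of $\hat r$. The sphericity of a convex particle is $A=\text{perimeter}^2/(4\pi\,\text{area})$.

**Corollary 5.** *(a) Let $d=2$ and $\varrho=|f'|^2/|f''|$. For every $N$ and $\Delta$, the law of $z$ depends on the shape and the asphericity only through $\varrho\Delta$. Moreover,*

$$\delta z\simeq2^{11/4}\sqrt{\varrho\Delta},\qquad \varrho\Delta\le R_0\sqrt{\tfrac23\,(1-1/A)},\tag{13}$$

*with equality exactly for the elliptic deformation, of pure degree two. For pure degree $l$, the length $\varrho\Delta$ is $\sqrt{3/(l^2-1)}$ times the bound.*

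*(b) Let $d=3$ and let $f$ have degree two. Then $W\Delta$ is a universal multiple of the difference between the longest and the shortest semi-axis.*

*Proof.* (a) Here $K_i=-g_i\cdot u_i''/|f'|^2$, so the $\varrho K_i$ are independent standard Gaussians. The identity

$$\Delta^j{\det}_+H_F=\varrho^{-M}(\varrho\Delta)^j\,{\det}_+(\varrho K-b\varrho\Delta)_F$$

and Eq. (3) give the collapse. Eq. (7) gives $W=P(K_i>0)/E(K_i)_+=\varrho\sqrt{\pi/2}$, and hence the prefactor.

The perimeter is $2\pi R_0$, and the area is $\pi R_0^2-\frac\pi2\Delta^2(|f'|^2-1)$. Thus $1-1/A=\Delta^2(|f'|^2-1)/(2R_0^2)$. Cauchy–Schwarz gives $\varrho\le1$, with equality for a pure degree. Also $|f'|^2\ge4$, with equality only for degree two.

(b) Write $f=\hat r^TS\hat r$, with $S$ traceless and with eigenvalues $s_1\ge s_2\ge s_3$. The semi-axes are $R_0+\Delta s_i$, and $|f|^2=\frac25\operatorname{tr}S^2$. The field in Eq. (5) is $\sqrt{2/5}\,\operatorname{tr}(\Gamma S')$, where $S'$ is a rotation of $S$ and $\Gamma$ is a standard Gaussian traceless symmetric matrix.

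This field has one local maximum, of height $\sqrt{2/5}\sum\gamma_is_i$, where $\gamma_1>\gamma_2>\gamma_3$ are the eigenvalues of $\Gamma$ [23]. By symmetry, $E\gamma_2=0$ and $E\gamma_3=-E\gamma_1$. Hence $W=\sqrt{2/5}\,E[\gamma_1]\,(s_1-s_3)$. ∎

The collapse by sphericity is therefore not exact in this model. At equal sphericity, a deformation of degree $l$ has $(3/(l^2-1))^{1/4}$ times the excess contacts of an ellipse. This factor is $0.78$ for $l=3$, which is hard to see on a logarithmic plot, but it vanishes for large $l$.

Part (b) gives one prefactor for prolate, oblate and triaxial ellipsoids, although their numbers of rotational degrees of freedom are not all equal. The simulations of Ref. [3] were indeed fitted by one law, $\delta z=6.6(3)\,|\delta\varepsilon|^{0.50(4)}$, for both prolate and oblate spheroids of aspect ratio $1+\delta\varepsilon$. Exact equality should not be expected in real packings, since the two density slopes estimated in Ref. [11] differ by about 20%.

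**The lowest band –** We give equal inertia to $x$ and $u$. In units proportional to the pressure times $\Delta$, the squared frequencies $\omega^2$ of the zero modes are then the eigenvalues of the quotient

$$\frac{v^THv}{|\Pi v|^2+\Delta^2|v-\Pi v|^2},\qquad v\in F.\tag{14}$$

**Theorem 6.** *As $N\to\infty$ and then $\Delta\to0$, the measure $N^{-1}\sum\delta_{\omega^2}$ converges weakly to $\nu$ in probability. For BP the band shrinks to a single frequency. For every planar shape its density is*

$$D(\omega)=2\varrho^2\omega^3e^{-\varrho^2\omega^4/2}.\tag{15}$$

*Proof.* Suppose that $\Pi_F$ has more than $\lceil\epsilon N\rceil$ eigenvalues below $t^2$. Then every subspace of $F$ of codimension $\lceil\epsilon N\rceil$ contains a unit vector within $t$ of the translations. Apply Lemma 2(d) to a uniformly chosen such subspace. The event has $P$-probability at most $C^Nt^{\epsilon N}$. By Eqs. (10) and (11), it is negligible for some $t>0$ independent of $\Delta$.

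So $F$ has a subspace $F'$ of codimension at most $\lceil\epsilon N\rceil$ on which $|\Pi v|\ge t|v|$. There, the quotient (14) equals

$$\big(1+O(\Delta^2/t^2)\big)\left(\frac{v^TKv}{|\Pi v|^2}+O(\Delta/t^2)\right).$$

The space $\Pi F'$ has codimension at most $j+\lceil\epsilon N\rceil$ among the internal directions. By interlacing, the band and the spectrum of $K$ have the same limit, which is $\nu$ by Step 3. In the plane, $d\nu=\varrho^2\kappa\,e^{-\varrho^2\kappa^2/2}d\kappa$. ∎

The power $\omega^3$ is the familiar one for uniformly counted minima of a random potential [24]. Eq. (15) describes the limit $\Delta\to0$. It does not determine the exponent at the edge for fixed $\Delta$.

**Marginality at a prescribed contact number –** Ref. [4] fixes $\delta z$ by requiring the lowest eigenvalue $\Lambda$ of $H_F$ to vanish. For rigid particles in our model, this condition alone does not select $z$.

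**Theorem 7.** *Fix $\theta>0$, and condition on a value of $j$ between $\theta N$ and $M-\theta N$.*

*(a) For every shape and every $\Delta>0$,*

$$\mathbb P(\Lambda\ge t\mid j)\le\frac{C}{N\,t^{m+2}},\qquad 0<t\le1,$$

*where $C$ may depend on $\Delta$.*

*(b) For BP with $\Delta\le c$, we have $\mathbb P(\Lambda\ge c\mid j)\to1$.*

*Proof.* Constants may now depend on $\Delta$. The conditional law is $P$ reweighted by $b\det_+H_F$.

The event that all eigenvalues of $K$ exceed a large constant $L_0$ has probability at least $c^N$. On it, apply Lemma 2(b) to $H-1$, with $w=b\Delta+1+\sqrt{L_0}$. The trace is $dN+O(N/\sqrt{L_0})$, so $H_F>1$ with probability tending to one. Thus

$$E[b\,{\det}_+H_F]\ge c^N,\tag{16}$$

uniformly for $\Delta$ in a bounded range. Also $\det_+H_F\le e^{C\sqrt N|g|}$. By Eq. (4) and Gaussian tails, the event $\mathcal T=\{|g|^2\le CN,\ b\ge c\}$ has conditional probability at least $1-e^{-N}$, for suitable constants.

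(a) Call particle $i$ *soft* if $|a_i|\le L$ and $(H-L\Pi_i)_F$ is not positive definite. We claim that, for a large constant $L$, every jammed state in $\mathcal T$ has at least $cN$ soft particles.

Let $\mathsf P$ project on $F$. Stability gives

$$b\Delta q<\operatorname{tr}K_F\le C|g|\sqrt{\operatorname{tr}\Pi\mathsf P},$$

so $\operatorname{tr}\Pi\mathsf P\ge cN$. Hence at least $cN$ particles have a unit rotation $e_i$ with $|\mathsf Pe_i|^2\ge c$. The vectors $v_i=\mathsf Pe_i$ satisfy $|\Pi_iv_i|\ge e_i\cdot v_i\ge c$. Moreover $\sum v_i^THv_i\le\operatorname{tr}H_F\le CN$ and $\sum a_i^2\le CN$. Markov's inequality proves the claim.

Define the events

$$\mathcal G_i=\{\Lambda\ge t,\ i\text{ is soft}\},\qquad \mathcal B_i=\{\Lambda\le t/2,\ (H+L\Pi_i)_F\ge t\}.$$

Condition on all variables except $a_i$, and suppose that $\mathcal G_i$ holds for some value $a^0$. By Eq. (6), raising $a_i$ adds a multiple of $\Pi_i$ to $H$. The state is therefore stable exactly when $a_i$ exceeds a threshold $a^*\in[a^0-L,a^0)$, and $|a^*|\le2L$. Every $a_i\in(a^*,a^*+t/2)$ produces $\mathcal B_i$.

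Let $p(y)$ be $\det H_F$ at $a_i=a^*+y$. This polynomial has degree at most $m$, and its roots are real and nonpositive. Hence $p(y)\ge y^mp(1)$ for $0\le y\le1$, and $p(y)\le(1+y)^mp(1)$ for $y\ge0$. The conditional density of $y>0$ is proportional to $p(y)e^{-(a^*+y)^2/2}$. It follows that

$$\mathbb P(\mathcal B_i\mid j)\ge c\,t^{m+1}\,\mathbb P(\mathcal G_i\mid j).$$

On $\mathcal B_i$, every lowest unit eigenvector $v$ of $H_F$ has $|\Pi_iv|^2\ge t/(2L)$. So at most $2L/t$ of the events $\mathcal B_i$ can occur together. Summing over $i$,

$$cN\,\mathbb P(\Lambda\ge t,\ \mathcal T\mid j)\le\sum_i\mathbb P(\mathcal G_i\mid j)\le C\,t^{-m-2}.$$

(b) Here $H_F=a\Pi_F-b\Delta$ and $\det_+H_F\le a_+^q$. Consider the event $a\le t$ and the event that $\Pi_F$ has an eigenvalue below $t^2$. By Eq. (16) and Lemma 2(d), each has conditional probability at most $C^Nt^{\theta N}$, uniformly in $\Delta\le1$. For small fixed $t$, we get $\Lambda\ge t^3-C\Delta$ with probability tending to one. ∎

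The difference arises because each rigid particle has its own random stiffness, as in vector spin glasses [25], whereas BP share a single one. Combining Theorems 4 and 7 shows that typical rigid states at small $\Delta$ are marginal without any conditioning.

**End of hypostaticity –** Isostatic states have no zero modes to stabilize. At large $\Delta$ they outnumber all others, and the change is abrupt.

**Theorem 8.** *For every shape, and for BP, there are constants $\theta>0$ and $0<\Delta_-<\Delta_+<\infty$, and thresholds $\Delta_N\in[\Delta_-,\Delta_+]$, with the following properties. Let $\Delta\ge\Delta_-$, possibly depending on $N$.*

*(a) $\mathbb P(0<q\le\theta N)\to0$.*

*(b) If $N(\Delta-\Delta_N)\to+\infty$, then $\mathbb P(q=0)\to1$.*

*(c) If $N(\Delta-\Delta_N)\to-\infty$, then $\mathbb P(q>\theta N)\to1$.*

*Proof.* Let $R_q=\mathcal N_{M-q}/\mathcal N_M$ and $R=\sum_{q\ge1}R_q$, so that $\mathbb P(q=0)=1/(1+R)$. By Theorem 4, we can choose $\Delta_-$ with $R(\Delta_-)\to\infty$.

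Put $\bar K=\operatorname{tr}K_F/q$. By the arithmetic–geometric mean inequality,

$${\det}_+H_F\le\bar K^q\,\mathbf 1\{\bar K>b\Delta\}.$$

Given $F$, the variable $\bar K$ is a centered Gaussian with standard deviation at most $C\sigma$. For BP we may take $\sigma=N^{-1/2}$. For rigid particles we take

$$\sigma=q^{-1}\Big(\sum_i\|\Pi_i\mathsf P\Pi_i\|_{\rm HS}^2\Big)^{1/2}.$$

In both cases $\sigma\le q^{-1/2}$, so $E\bar K^{2q}\le C^q$.

Each entry of $\mathsf P$ has second moment at most $3q^2/n^2$, so $E\sigma\le C/\sqrt N$. Also $\sigma$ is $2/q$-Lipschitz on $SO(n)$. By concentration, $\sigma^2\le C/\min(N,q\sqrt N)$ except with probability $2e^{-cq\sqrt N}$. Eqs. (3) and (4), the Gaussian tail bound and Cauchy–Schwarz now give, uniformly in $\Delta\ge\Delta_-$,

$$R_q\le C\left(\frac{CN}{q\Delta}\right)^qe^{-c\min(N,\,q\sqrt N)}.\tag{17}$$

For small $\theta$, the sum over $1\le q\le\theta N$ tends to zero. This proves (a). For large $\Delta_+$, the remaining sum also tends to zero, so $R(\Delta_+)\to0$. By continuity, for large $N$ there is $\Delta_N\in[\Delta_-,\Delta_+]$ with $R(\Delta_N)=1$.

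By Eqs. (2) and (3), $\Delta^qR_q$ is nonincreasing in $\Delta$. Above $\Delta_N$, this gives $R\le o(1)+(\Delta_N/\Delta)^{\theta N}$. Below $\Delta_N$, it gives $R\ge(1-o(1))(\Delta_N/\Delta)^{\theta N}$. Together with (a), these bounds prove (b) and (c). ∎

The contact number thus jumps by at least $2\theta$ within a window of width of order $1/N$. We have not shown that $\Delta_N$ converges.

**Conclusions –** In the uniform measure of this mean-field model, the mapping of Ref. [4] gives the correct prefactor of $\delta z$ once particles are compared at equal density gain. The reason is Eq. (7), which equates the depth of an orientational well with its compliance. The mapping does not reproduce the form of the lowest band, or its lack of a gap at a prescribed contact number.

The theorems also hold at a prescribed jamming density $\varphi_J=\hat\varphi N$, for any fixed $\hat\varphi>0$. This condition multiplies $\alpha_j$ by a factor proportional to $(\hat\varphi N)^k/(k-1)!$, which preserves the bounds on $\alpha_{j+1}/\alpha_j$ that the proofs use.

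Real particles have few contacts, so their local fields are not Gaussian, and the jump of Theorem 8 may be special to mean field. The most direct test of Eq. (8) would be to plot $\delta z$ against the density gain for several shapes, including deformations of high degree, and to compare the result with the collapse by sphericity.
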